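\documentclass[a4paper,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}

\begin{document}

\title[Complex Fourth Moment Theorems by rotation]{A short proof of the Fourth
Moment Theorem for complex Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

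\begin{abstract}
We give a short proof of Campese's bound for the Wasserstein distance between a
smooth centered complex random vector and a non-degenerate, circularly symmetric
Gaussian vector, in the setting of Markov diffusion generators with discrete
spectrum. We also prove the associated Fourth Moment Theorem for chaotic vectors
with non-zero eigenvalues, where chaotic means that a product of two components
or their conjugates involves no eigenvalue beyond the sum of theirs. Stein's
equation is replaced by one differentiation along a rotation, and the entrywise
moment estimates by one inequality for the squared norm. Both bounds improve. In
particular, the fourth-root term in the moment bound disappears, and the
constant depends neither on the dimension nor on the eigenvalues of the
generator.
\end{abstract}

\maketitle

\section{Introduction}

A Fourth Moment Theorem deduces convergence in distribution from the convergence
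of moments of order at most four. Nualart and Peccati~\cite{NuP05} found the
first one, for multiple Wiener--It\^o integrals. Peccati and Tudor~\cite{PT05}
extended it to vectors, and Stein's method supplied rates of
convergence~\cite{NP09,NPR10}. Ledoux~\cite{Led12} and Azmoodeh, Campese and
Poly~\cite{ACP14} then traced the phenomenon to a spectral property of Markov
diffusion generators. Real vectors were treated in that framework by Campese,
Nourdin, Peccati and Poly~\cite{CNPP16}.

The complex case is due to Chen and Liu~\cite{CL14} for multiple integrals and to
Campese~\cite{Cam15} for diffusion generators. The main result of~\cite{Cam15} has
two forms. Its Theorem~4.4 bounds the Wasserstein distance between a smooth
vector $F$ and $Z\sim C\mathcal N_d(0,\Sigma)$ in terms of the generator $\LL$ and
its carr\'e du champ $\Gamma$. Its Theorem~4.6 gives a bound in terms of moments
when $F$ is chaotic.

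Here we prove both forms directly from integration by parts and the chain rule.
Let $\Sigma$ be positive definite. For smooth $F$ orthogonal to $\ker\LL$ we obtain
\begin{equation}\label{eq:intro1}
 d_W(F,Z)^2\le\op{\Sigma^{-1}}\,
 \E\Big[\hs{\Gamma(\overline F,-\LL^{-1}F)}^2
 +\hs{\Gamma(F,-\LL^{-1}F)-\Sigma}^2\Big].
\end{equation}
If $F$ is chaotic with non-zero eigenvalues (Definition~\ref{def:chaos}) and has
covariance $\Sigma$, we obtain
\begin{equation}\label{eq:intro2}
 d_W(F,Z)^2\le\op{\Sigma^{-1}}\,\big(\E|F|^4-\E|Z|^4\big),
\end{equation}
and Theorem~\ref{thm:moments} allows any covariance. These results imply the two
theorems of~\cite{Cam15} with the constants stated there. We make explicit two
conventions on which the proofs in~\cite{Cam15} rely: $F$ is centered, and chaos
is defined by adding eigenvalues rather than their indices. The statements are
false without them (Remarks~\ref{rem:chaos} and~\ref{rem:gamma}).

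The first bound is proved in~\cite{Cam15} through Wirtinger calculus, a complex
Stein equation and estimates for four complex Hessians of its solution. The
shortest alternatives we know pass to $\R^{2d}$ and use
either~\cite[Theorem~3.5]{NPR10}, which again requires solving Stein's equation
and bounding a Hessian, or~\cite[Proposition~3.1]{LNP15}, which goes through the
Fisher information along the Ornstein--Uhlenbeck flow. We rotate $F$ into $Z$ and
differentiate once. The derivative contains only the gradient of the test
function, so~\eqref{eq:intro1} follows from the Cauchy--Schwarz inequality. The
ingredients of this step are known. The rotation is that of Maurey and
Pisier~\cite{Pis86}, interpolation as a substitute for Stein's equation appears
in~\cite{NP10} (see also~\cite[Lemma~4.6]{As26}), and our two integrations by
parts are those behind the Fisher information formulas of~\cite{NPS14}
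and~\cite[Proposition~2.4]{LNP15}. The saving comes from applying them directly
to a Lipschitz function.

For the moment bound, \cite{Cam15} and~\cite{CNPP16} estimate each entry of the
$\Gamma$-matrix separately. This leaves a remainder, which is treated by
Cauchy--Schwarz and a further, one-dimensional fourth moment estimate, and which
produces a fourth root in the final bound. We sum the entries first. The
remainder is then an integral of squares with the favorable sign, and can be
dropped (Lemma~\ref{lem:spectral}). If the components of $F$ share one
eigenvalue, in particular if $d=1$, nothing more is needed.

For distinct eigenvalues $\lambda_j$ and $\lambda_k$, the entrywise estimate carries
a factor $(\lambda_j+\lambda_k)/(2\lambda_k)$. It is visible in~\cite{CNPP16} but
omitted in the proof of~\cite[Theorem~4.6]{Cam15}, so a constant free of the
eigenvalues requires one more argument. We provide it in Lemma~\ref{lem:speeds}
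by rotating the $j$-th coordinate at speed $\sqrt{\lambda_j}$. To our knowledge,
Lemmas~\ref{lem:spectral} and~\ref{lem:speeds} are new.

On real Wiener chaos, bounds in terms of $\E|F|^4-\E|Z|^4$ go back to Nourdin and
Rosi\'nski~\cite{NR14}. For a single complex multiple integral, Chen, Chen and
Liu removed the fourth root, with a constant depending on the
order~\cite[Corollary~3.3]{CCL24}, and later found the optimal asymptotic
rate~\cite{CCL26}. These works use the product formula for multiple integrals,
which is not available for a general generator.

Section~\ref{sec:prelim} fixes notation and contains the rotation formula.
Section~\ref{sec:gen} recalls the diffusion framework, and the two theorems are
stated and proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The complex normal distribution}

We write $|\cdot|$ for the Euclidean norm, $\hs{\cdot}$ and $\op{\cdot}$ for the
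Hilbert--Schmidt and operator norms, and $M^*$ for the conjugate transpose.
Throughout, $\Sigma$ is a positive definite Hermitian $d\times d$ matrix and
$Z\sim C\mathcal N_d(0,\Sigma)$. This means that
$G=(\operatorname{Re}Z,\operatorname{Im}Z)$ is a centered Gaussian vector in $\R^n$,
$n=2d$, with $\E[ZZ^*]=\Sigma$ and $\E[ZZ^T]=0$. Let $C$ be the covariance matrix
of $G$.

Let $P$ be the $d\times n$ matrix $(\Id,\ \mi\,\Id)$, so that $Z=PG$. For a real
$n\times n$ matrix $M$, put $M_+=PMP^*$ and $M_-=\overline PMP^*$. The matrix
$Q=2^{-1/2}\binom{P}{\overline P}$ is unitary, and
\[
 QMQ^*=\frac12\begin{pmatrix}M_+&\overline{M_-}\\ M_-&\overline{M_+}\end{pmatrix}.
\]
Since $C_+=\Sigma$ and $C_-=0$, we get
\begin{equation}\label{eq:dict}
 2\hs{M}^2=\hs{M_+}^2+\hs{M_-}^2
 \qquad\text{and}\qquad
 \op{C^{-1}}=2\op{\Sigma^{-1}}.
\end{equation}

A \emph{test function} is a smooth function $g\colon\R^n\to\R$ whose derivatives of
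each order $\ge1$ are bounded. Put $N=C^{-1}G$. Integration by parts against the
Gaussian density gives
\begin{equation}\label{eq:gauss}
 \E[N_k\,g(G)]=\E[\partial_kg(G)]
\end{equation}
for test functions $g$. As $N$ has covariance $C^{-1}$, every real random vector
$b$ independent of $G$ satisfies
\begin{equation}\label{eq:linear}
 \E\big[(b\cdot N)^2\big]\le\op{C^{-1}}\,\E|b|^2.
\end{equation}

\subsection{Rotation towards the normal distribution}

Let $X$ be an integrable random vector in $\R^n$ and $T$ an integrable real random
matrix such that
\begin{equation}\label{eq:kernel}
 \E[X_k\,g(X)]=\sum_{j=1}^n\E[T_{jk}\,\partial_jg(X)]
\end{equation}
for all $k$ and all test functions $g$. Take $G$ independent of $(X,T)$. For
$\theta\in\R^n$, define $Y=Y(\theta)$ by
\[
 Y_j=\cos\theta_j\,X_j+\sin\theta_j\,G_j,\qquad 1\le j\le n.
\]

\begin{lemma}\label{lem:rotation}
For every test function $g$, the map $\theta\mapsto\E\,g(Y)$ is of class $C^1$, and
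\begin{equation}\label{eq:rotation}
 \frac{\partial}{\partial\theta_k}\E\,g(Y)
 =\cos\theta_k\,\E[G_k\,\partial_kg(Y)]
 -\sum_{j=1}^n\cos\theta_j\,\E[T_{jk}N_k\,\partial_jg(Y)].
\end{equation}
\end{lemma}

\begin{proof}
By dominated convergence, the derivative exists, is continuous and equals
$\E[(\cos\theta_k\,G_k-\sin\theta_k\,X_k)\,\partial_kg(Y)]$. Apply~\eqref{eq:kernel}
with $G$ fixed, and then~\eqref{eq:gauss} with $(X,T)$ fixed:
\begin{align*}
 \sin\theta_k\,\E[X_k\,\partial_kg(Y)]
 &=\sum_j\cos\theta_j\sin\theta_k\,\E[T_{jk}\,\partial_j\partial_kg(Y)]\\
 &=\sum_j\cos\theta_j\,\E[T_{jk}N_k\,\partial_jg(Y)].\qedhere
\end{align*}
\end{proof}

\section{Complex Markov diffusion generators}\label{sec:gen}

We work in the setting of~\cite[Section~3]{Cam15}; see~\cite{BGL14} for
background. Thus $\LL$ is a symmetric Markov diffusion generator on a probability
space $(E,\mu)$, and $-\LL$ has discrete spectrum $0=\kappa_0<\kappa_1<\cdots$. We
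write $\E$ also for integration against $\mu$, and $\pi_\kappa$ for the orthogonal
projection onto $\ker(\LL+\kappa\,\Id)$. The pseudo-inverse is
$\LL^{-1}=-\sum_{\kappa>0}\kappa^{-1}\pi_\kappa$. We call $U$ \emph{centered} if
$\pi_0U=0$, or equivalently $U=\LL\LL^{-1}U$. When $\ker\LL$ consists of the
constants, this means $\E U=0$.

For real functions, the carr\'e du champ is given by
$2\Gamma(U,V)=\LL(UV)-U\LL V-V\LL U$. It satisfies the integration by parts formula
and the chain rule
\begin{equation}\label{eq:rules}
 \E\,\Gamma(U,V)=-\E[U\LL V],\qquad
 \Gamma(g(X),V)=\sum_j\partial_jg(X)\,\Gamma(X_j,V).
\end{equation}
As in~\cite{Cam15}, it is part of the setting that these rules apply to a dense
class $\mathcal A_0$ of smooth random variables, to their images under $\LL^{-1}$
and to eigenfunctions. We need the chain rule only for test functions and for
squares. On complex functions, $\LL$ is extended linearly, and $\Gamma$ is extended
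to be linear in its first argument and conjugate linear in its second. For
vectors, $\Gamma(F,H)$ denotes the matrix with entries $\Gamma(F_j,H_k)$.

Given a complex vector $F=(F_1,\dots,F_d)$ with smooth centered components, we
always write
\[
 X=(\operatorname{Re}F,\operatorname{Im}F)
 \qquad\text{and}\qquad
 T=\Gamma(X,-\LL^{-1}X).
\]
This pair satisfies~\eqref{eq:kernel}, because~\eqref{eq:rules} gives
\[
 \E[X_k\,g(X)]=\E\,\Gamma(g(X),-\LL^{-1}X_k)=\sum_j\E[T_{jk}\,\partial_jg(X)].
\]
Moreover $F=PX$, and hence
\begin{equation}\label{eq:Tpm}
 T_+=\Gamma(F,-\LL^{-1}F),\qquad T_-=\Gamma(\overline F,-\LL^{-1}F).
\end{equation}

\section{Fourth Moment Theorems for complex Gaussian approximation}
\label{sec:main}

We begin with the notion of chaos, in the form given for real vectors
in~\cite[Definition~3.2]{CNPP16}.

\begin{definition}\label{def:chaos}
Let $F=(F_1,\dots,F_d)$ satisfy $\LL F_j=-\lambda_jF_j$, where
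$\lambda_1,\dots,\lambda_d>0$. The vector $F$ is \emph{chaotic} if, for all $j$
and $k$,
\[
 F_jF_k,\ F_j\overline F_k\ \in
 \bigoplus_{\kappa\le\lambda_j+\lambda_k}\ker(\LL+\kappa\,\Id).
\]
\end{definition}

Eigenspaces are closed under conjugation. Hence, if $F$ is chaotic, so is the
real vector $X$, with $\lambda_{d+j}=\lambda_j$.

\begin{remark}\label{rem:chaos}
For $\lambda_j=\kappa_p$ and $\lambda_k=\kappa_q$, Definition~4.1 of~\cite{Cam15} is
worded with the cutoff $\kappa_{p+q}$ in place of $\kappa_p+\kappa_q$. The proof of
Corollary~4.3 there identifies $\kappa_p$ with $p$, and then the two cutoffs
agree. More generally, that definition implies ours whenever
$\kappa_{p+q}\le\kappa_p+\kappa_q$. For an arbitrary spectrum, the moment bound fails
with the cutoff $\kappa_{p+q}$. Indeed, for the Laplacian on the sphere $S^3$ one
has $\kappa_p=p(p+2)$. The function $F=2x_1$ has eigenvalue $\kappa_1=3$, and $F^2-1$
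has eigenvalue $\kappa_2=8$. Since $\E|F|^2=1$ and $\E|F|^4=2$, the right-hand side
of~\cite[Theorem~4.6]{Cam15} vanishes for $\Sigma=1$, although $F$ is bounded.
\end{remark}

For a real vector $X$ with $\LL X_j=-\lambda_jX_j$ and $\lambda_j>0$, define the
random matrix $A$ by
\[
 A_{jk}=\frac{\Gamma(X_j,X_k)}{\sqrt{\lambda_j\lambda_k}}.
\]
By~\eqref{eq:rules} and the orthogonality of eigenspaces,
\begin{equation}\label{eq:meanA}
 \E A_{jk}=\E[X_jX_k],\quad\text{and this is zero if }\lambda_j\ne\lambda_k.
\end{equation}
The chaos property is used only in the next lemma. The first step of its proof
is the spectral argument of~\cite{ACP14,CNPP16}.

\begin{lemma}\label{lem:spectral}
If $X$ is a real chaotic vector, then $2\,\E\hs{A}^2\le\Var(|X|^2)$.
\end{lemma}

\begin{proof}
We have $\Gamma(X_j,X_k)=B(X_jX_k)$ with $B=\frac12(\LL+(\lambda_j+\lambda_k)\Id)$. On
the eigenspaces occurring in $X_jX_k$, the eigenvalues of $B$ lie between $0$ and
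$\max(\lambda_j,\lambda_k)$, so $B^2\le\max(\lambda_j,\lambda_k)B$ there. Together
with~\eqref{eq:rules}, this gives
\begin{align}
 2\,\E[A_{jk}^2]
 &\le\frac{2\,\E[X_jX_k\,\Gamma(X_j,X_k)]}{\min(\lambda_j,\lambda_k)}
 =\frac{\E\,\Gamma(X_j^2,X_k^2)}{2\min(\lambda_j,\lambda_k)}\notag\\
 &=\sum_{\kappa>0}\frac{\kappa}{2\min(\lambda_j,\lambda_k)}\,
 \E\big[\pi_\kappa(X_j^2)\,\pi_\kappa(X_k^2)\big].\label{eq:entry}
\end{align}
Fix $\kappa>0$, and put $U_j=\pi_\kappa(X_j^2)$ and $a_j=1-\kappa/(2\lambda_j)$. As $X$
is chaotic, $U_j=0$ whenever $a_j<0$. The contribution of $\kappa$
to~\eqref{eq:entry}, summed over $j$ and $k$, is therefore
\[
 \sum_{j,k}\big(1-\min(a_j,a_k)\big)\E[U_jU_k]
 =\E\Big[\Big(\sum_jU_j\Big)^2\Big]
 -\int_0^1\E\Big[\Big(\sum_{j:\,a_j>r}U_j\Big)^2\Big]dr.
\]
This is at most $\E[(\pi_\kappa(|X|^2))^2]$, and the sum of these quantities over
$\kappa>0$ is at most $\Var(|X|^2)$.
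\end{proof}

The Wasserstein distance $d_W(F,Z)$ is the supremum of $|\E\,h(F)-\E\,h(Z)|$ over
all $1$-Lipschitz functions $h\colon\CC^d\to\CC$. Multiplying $h$ by a constant of
modulus one and taking the real part, we see that real-valued $h$ suffice, so that
$d_W(F,Z)=d_W(X,G)$. By mollification, it is enough to consider test functions
$g$ with $|\nabla g|\le1$. Our two theorems carry the same numbers as their
counterparts in~\cite{Cam15}.

\begin{theorem}\label{thm:gamma}
Let $Z\sim C\mathcal N_d(0,\Sigma)$ with $\Sigma$ positive definite, and let
$F=(F_1,\dots,F_d)$ have centered components in $\mathcal A_0$. Then
\[
 d_W(F,Z)\le\op{\Sigma^{-1}}^{1/2}
 \Big(\E\hs{\Gamma(\overline F,-\LL^{-1}F)}^2
 +\E\hs{\Gamma(F,-\LL^{-1}F)-\Sigma}^2\Big)^{1/2}.
\]
\end{theorem}

\begin{remark}\label{rem:gamma}
The constant in~\cite[Theorem~4.4]{Cam15} is $2c(\Sigma)$, where
\[
 c(\Sigma)=\op{\Sigma^{-1}}\op{\Sigma}^{1/2}\ge\op{\Sigma^{-1}}^{1/2}.
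\]
Centering is not listed in that statement, but its proof uses $F=\LL\LL^{-1}F$.
It cannot be dropped, since adding a constant to $F$ changes only the left-hand
side.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $g$ be a test function with $|\nabla g|\le1$. Take all angles equal to
$t\in[0,\pi/2]$, so that $Y=\cos t\,X+\sin t\,G$ runs from $X$ to $G$. Summing
\eqref{eq:rotation} over $k$ and using $G=CN$, we find
\[
 \frac{d}{dt}\E\,g(Y)=\cos t\;\E\big[\nabla g(Y)\cdot(C-T)N\big].
\]
Integrate in $t$, and apply~\eqref{eq:linear} to each row of $C-T$. This yields
\begin{equation}\label{eq:realT}
 d_W(X,G)^2\le\E|(C-T)N|^2\le\op{C^{-1}}\,\E\hs{T-C}^2.
\end{equation}
By~\eqref{eq:dict} and~\eqref{eq:Tpm}, this is the assertion.
\end{proof}

For chaotic vectors we have the following bound in terms of moments.

\begin{theorem}\label{thm:moments}
Let $Z\sim C\mathcal N_d(0,\Sigma)$ with $\Sigma$ positive definite, let $F$ be chaotic
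in the sense of Definition~\ref{def:chaos}, and put $S=\E[FF^*]$. Then
\[
 d_W(F,Z)\le\op{\Sigma^{-1}}^{1/2}\sqrt{\Psi_1(F)+\Psi_3(F)},
\]
where $\Psi_1(F)=\hs{S-\Sigma}^2$ and
\begin{align*}
 \Psi_3(F)&=\sum_{j,k=1}^d
 \Big(\E|F_jF_k|^2-\E|F_j|^2\,\E|F_k|^2-\big|\E[F_j\overline F_k]\big|^2\Big)\\
 &=\Var(|F|^2)-\hs{S}^2.
\end{align*}
\end{theorem}

\begin{proof}
Let $K=\E A$. By~\eqref{eq:meanA}, $K=\E[XX^T]$, so $K_+=S$. Lemma~\ref{lem:spectral}
and~\eqref{eq:dict} give
\begin{align*}
 2\,\E\hs{A-C}^2&=2\,\E\hs{A}^2-2\hs{K}^2+2\hs{K-C}^2\\
 &\le\Var(|F|^2)-\hs{S}^2+\hs{S-\Sigma}^2=\Psi_3(F)+\Psi_1(F),
\end{align*}
the two terms $\hs{K_-}^2$ having cancelled. Since $\op{C^{-1}}=2\op{\Sigma^{-1}}$,
it remains to see that
\begin{equation}\label{eq:realA}
 d_W(X,G)^2\le\op{C^{-1}}\,\E\hs{A-C}^2.
\end{equation}
If all $\lambda_j$ are equal, then $A=T$ and this is~\eqref{eq:realT}. The general
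case is the next lemma.
\end{proof}

For distinct eigenvalues the coordinates will move at different speeds. To keep
track of this, we let the test function evolve by infimum convolution, a device
familiar from transport inequalities~\cite{BoGL01}.

\begin{lemma}\label{lem:speeds}
Inequality~\eqref{eq:realA} holds for every real vector $X$ such that
$\LL X_j=-\lambda_jX_j$ with $\lambda_j>0$ for all $j$.
\end{lemma}

\begin{proof}
Put $w_j^2=\op{C^{-1}}\sum_k\E[(A_{jk}-C_{jk})^2]$ and $w=(\sum_jw_j^2)^{1/2}$,
which we may assume finite. We have to show that $d_W(X,G)\le w$.

\emph{The rotation.} Take $\theta_j(t)=\min(\sqrt{\lambda_j}\,t,\pi/2)$, so that $Y$
runs from $X$ to $G$ in finite time. Each $s_j=\sin\theta_j$ increases from $0$ to
$1$, with $s_j'=\sqrt{\lambda_j}\cos\theta_j$. Except at finitely many times,
$\theta_k'=\sqrt{\lambda_k}\,\chi_k$, where $\chi_k$ is $1$ if $\theta_k<\pi/2$ and $0$
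otherwise. Multiply~\eqref{eq:rotation} by $\theta_k'$ and sum over $k$. Since
$\sqrt{\lambda_k}\,T_{jk}=\sqrt{\lambda_j}\,A_{jk}$, we obtain
\begin{equation}\label{eq:speeds}
 \frac{d}{dt}\E\,g(Y)=\sum_js_j'\,\E[V_j\,\partial_jg(Y)],
 \qquad V_j=\sum_k(C_{jk}-\chi_kA_{jk})N_k.
\end{equation}
If $s_j'>0$ and $\chi_k=0$, then $\lambda_k>\lambda_j$. In that case $\E A_{jk}=0$
by~\eqref{eq:meanA}, and so $C_{jk}^2\le\E[(C_{jk}-A_{jk})^2]$.
Thus~\eqref{eq:linear} gives
\begin{equation}\label{eq:V}
 s_j'\,\E[V_j^2]\le s_j'\,w_j^2.
\end{equation}

\emph{The test function.} Let $a>0$ and let $h\colon\R^n\to\R$ be $a$-Lipschitz.
For $s\in(0,\infty)^n$ and $y\in\R^n$, set
\[
 u(s,y)=\inf_{x\in\R^n}\Big\{h(x)+\sum_j\frac{(y_j-x_j)^2}{2s_j}\Big\}.
\]
The bound $h(x)\ge h(y)-a|y-x|$ and the choice $x=y$ show that
\begin{equation}\label{eq:ends}
 h(y)-\frac{a^2}{2}\max_js_j\le u(s,y)\le h(y).
\end{equation}
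For $b,q\in\R$ and $\varepsilon>0$, Cauchy--Schwarz gives
$(b+\varepsilon q)^2/(s_j+\varepsilon)\le b^2/s_j+\varepsilon q^2$. Hence, with $e_j$ the
$j$-th basis vector,
\begin{equation}\label{eq:step}
 u(s+\varepsilon e_j,\,y+\varepsilon qe_j)\le u(s,y)+\varepsilon q^2/2.
\end{equation}
Let $u_\delta(s,y)$ be the average of $u(s+\sigma,y+\eta)$ against a smooth
probability density in $(\sigma,\eta)$ with compact support in
$(0,\delta)^n\times\{|\eta|<\delta\}$. Since $h$ is Lipschitz and $u-h$ is bounded for
bounded $s$, the function $u_\delta$ is smooth on $[0,1]^n\times\R^n$, with bounded
derivatives of each order $\ge1$. It inherits~\eqref{eq:step}, and therefore
\[
 \partial_{s_j}u_\delta+q\,\partial_{y_j}u_\delta\le q^2/2
 \qquad\text{for all }q\in\R.
\]
Take $q=V_j$. By~\eqref{eq:speeds} and~\eqref{eq:V},
\[
 \frac{d}{dt}\E\,u_\delta(s(t),Y)
 =\sum_js_j'\,\E\big[(\partial_{s_j}u_\delta+V_j\,\partial_{y_j}u_\delta)(s(t),Y)\big]
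 \le\frac12\sum_js_j'\,w_j^2.
\]
The right-hand side integrates to $w^2/2$. Using~\eqref{eq:ends} at both ends
and letting $\delta\to0$, we get $\E\,h(G)-\E\,h(X)\le(a^2+w^2)/2$. Thus
$d_W(X,G)\le(a^2+w^2)/(2a)$ for every $a>0$, and we let $a$ decrease to $w$.
\end{proof}

The bound in~\cite[Theorem~4.6]{Cam15} is $c(\Sigma)\sqrt{\Psi_1+\Psi_2+\Psi_3}$, with
the same $\Psi_1$ and $\Psi_3$ and with
\[
 \Psi_2(F)=\sum_{j,k=1}^d
 \Big(\E|F_j|^4\,\big(\tfrac12\E|F_k|^4-(\E|F_k|^2)^2\big)\Big)^{1/2}.
\]
(We have restored the square on $\E|F_k|^2$, which is missing there.) The
radicands are non-negative, by Theorem~\ref{thm:moments} applied to each non-zero
$F_k$ with $\Sigma=\E|F_k|^2$. As $\Psi_2\ge0$ and $c(\Sigma)\ge\op{\Sigma^{-1}}^{1/2}$,
Theorem~\ref{thm:moments} implies that bound.

Diagonalizing $\Sigma$ shows that $\E|Z|^4=(\operatorname{tr}\Sigma)^2+\hs{\Sigma}^2$,
while $\Psi_3(F)=\E|F|^4-(\operatorname{tr}S)^2-\hs{S}^2$. This
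gives~\eqref{eq:intro2} and the following criterion, which contains the
sufficiency part of~\cite[Corollary~4.7]{Cam15}.

\begin{corollary}
Let $Z\sim C\mathcal N_d(0,\Sigma)$ with $\Sigma$ positive definite, and let
$F^{(m)}$, $m\ge1$, be chaotic vectors in $\CC^d$ in the sense of
Definition~\ref{def:chaos}, with eigenvalues that may depend on $m$. If
$\E[F^{(m)}(F^{(m)})^*]\to\Sigma$ and $\E|F^{(m)}|^4\to\E|Z|^4$, then
$d_W(F^{(m)},Z)\to0$. In particular, $F^{(m)}$ converges to $Z$ in distribution.
\end{corollary}

\begin{thebibliography}{CNPP16}

\bibitem[ACP14]{ACP14}
E.~Azmoodeh, S.~Campese and G.~Poly,
\emph{Fourth Moment Theorems for Markov diffusion generators},
J. Funct. Anal. 266 (2014), 2341--2359.

\bibitem[As26]{As26}
O.~J.~Assaad,
\emph{Weak limits of multiple Wiener integrals: representation, extraction, and
realization}, arXiv:2608.12492.

\bibitem[BGL14]{BGL14}
D.~Bakry, I.~Gentil and M.~Ledoux,
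\emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem[BoGL01]{BoGL01}
S.~G.~Bobkov, I.~Gentil and M.~Ledoux,
\emph{Hypercontractivity of Hamilton--Jacobi equations},
J. Math. Pures Appl. 80 (2001), 669--696.

\bibitem[Cam15]{Cam15}
S.~Campese,
\emph{Fourth Moment Theorems for complex Gaussian approximation},
arXiv:1511.00547.

\bibitem[CCL24]{CCL24}
H.~Chen, Y.~Chen and Y.~Liu,
\emph{Berry--Ess\'een bound for complex Wiener--It\^o integral},
arXiv:2407.05353.

\bibitem[CCL26]{CCL26}
H.~Chen, Y.~Chen and Y.~Liu,
\emph{Optimal Gaussian approximation for complex Wiener--It\^o integrals},
arXiv:2610.04532.

\bibitem[CL14]{CL14}
Y.~Chen and Y.~Liu,
\emph{On the fourth moment theorem for the complex multiple Wiener--It\^o
integrals}, arXiv:1408.1817.

\bibitem[CNPP16]{CNPP16}
S.~Campese, I.~Nourdin, G.~Peccati and G.~Poly,
\emph{Multivariate Gaussian approximations on Markov chaoses},
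Electron. Commun. Probab. 21 (2016); arXiv:1510.02105.

\bibitem[Led12]{Led12}
M.~Ledoux,
\emph{Chaos of a Markov operator and the fourth moment condition},
Ann. Probab. 40 (2012), 2439--2459.

\bibitem[LNP15]{LNP15}
M.~Ledoux, I.~Nourdin and G.~Peccati,
\emph{Stein's method, logarithmic Sobolev and transport inequalities},
Geom. Funct. Anal. 25 (2015), 256--306.

\bibitem[NP09]{NP09}
I.~Nourdin and G.~Peccati,
\emph{Stein's method on Wiener chaos},
Probab. Theory Related Fields 145 (2009), 75--118.

\bibitem[NP10]{NP10}
I.~Nourdin and G.~Peccati,
\emph{Stein's method meets Malliavin calculus: a short survey with new
estimates}, in: Recent Development in Stochastic Dynamics and Stochastic
Analysis, World Scientific, 2010.

\bibitem[NPR10]{NPR10}
I.~Nourdin, G.~Peccati and A.~R\'eveillac,
\emph{Multivariate normal approximation using Stein's method and Malliavin
calculus}, Ann. Inst. Henri Poincar\'e Probab. Stat. 46 (2010), 45--58.

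\bibitem[NPS14]{NPS14}
I.~Nourdin, G.~Peccati and Y.~Swan,
\emph{Entropy and the fourth moment phenomenon},
J. Funct. Anal. 266 (2014), 3170--3207.

\bibitem[NR14]{NR14}
I.~Nourdin and J.~Rosi\'nski,
\emph{Asymptotic independence of multiple Wiener--It\^o integrals and the
resulting limit laws}, Ann. Probab. 42 (2014), 497--526.

\bibitem[NuP05]{NuP05}
D.~Nualart and G.~Peccati,
\emph{Central limit theorems for sequences of multiple stochastic integrals},
Ann. Probab. 33 (2005), 177--193.

\bibitem[Pis86]{Pis86}
G.~Pisier,
\emph{Probabilistic methods in the geometry of Banach spaces},
in: Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986,
167--241.

\bibitem[PT05]{PT05}
G.~Peccati and C.~A.~Tudor,
\emph{Gaussian limits for vector-valued multiple stochastic integrals},
in: S\'eminaire de Probabilit\'es XXXVIII, Springer, 2005, 247--262.

\end{thebibliography}

\end{document}
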